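\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Counting Defections in Network Prisoner's Dilemma Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theorems of Behrstock, Bena\"{\i}m and Hirsch \cite{BBH} on Smale
strategies in $N$-player and network Prisoner's Dilemma games are proved by
counting defections, without approachability, stochastic approximation or
differential inclusions. The count also shows that, when all strategies are
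good, continuity of just one of them brings the whole network to cooperation.
\end{abstract}

\paragraph{Keywords:} Repeated Prisoner's Dilemma, Smale strategies, network
games, Nash equilibrium.

{\small\tableofcontents}

\section{Introduction}

Repetition allows the players of a Prisoner's Dilemma to sustain a cooperation
that neither would choose in a single round (see Axelrod \cite{Ax}). Smale
\cite{Sm} found in 1980 that the running average of the payoffs is all they
need to remember. His \emph{good strategies} protect each player against
exploitation, and lead to the cooperative payoff when both adopt them. A
randomized version is due to Bena\"{\i}m and Hirsch \cite{BH}, and its relation
to Blackwell's approachability \cite{Bl} was worked out by Bena\"{\i}m,
Hofbauer and Sorin \cite{BHS}.

In 2015 Behrstock, Bena\"{\i}m and Hirsch \cite{BBH}, building on the thesis
\cite{Ab}, treated games with $N$ players and games on a network. Each of their
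two main theorems bounds the payoffs when some players use good strategies,
and asserts convergence to cooperation when all do and one of the strategies is
continuous. The bounds come from approachability. Convergence comes from the
limit set theorem of \cite{BHS}, which makes the limit set of the average
payoffs invariant under a differential inclusion.

The closest elementary work is that of Akin \cite{Ak} for two players and of
Akin, Plaskacz and Zwierzchowska \cite{APZ} for $N$ players. There a short
induction takes the place of approachability, and we borrow it as
Lemma~\ref{lem:bound}. Their convergence results, however, concern other
strategies. Theorem 3.6 of \cite{Ak} requires sure cooperation on an open set
around a segment of the diagonal. Corollary 4.3 of \cite{APZ} requires a player
whose switching line differs from the diagonal, so that the linear constraints
on a limit point have a unique solution. For the strategies of \cite{BBH} the
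corresponding constraints are satisfied even by mutual defection, and a further
argument is needed.

This paper supplies that argument in the form of a count. The player with a
continuous strategy defects with vanishing frequency, and any player's number of
defections is bounded by an affine function of her neighbor's. These two facts
replace the dynamical part of \cite{BBH}, for both games at once. The only
probabilistic step is an estimate of one expectation, and no result from the
papers above is assumed. On a network the conclusion improves as well:
\cite{BBH} obtains cooperation on the edges at the continuous player, while the
count gives it on every edge.

Section~\ref{sec:notation} contains the notation and the counting argument.
Sections~\ref{sec:NPD} and~\ref{sec:Net} deduce Theorems 3.1 and 4.1 of
\cite{BBH}, together with their corollaries on Nash equilibria.

\section{Notation and Basic Estimates}\label{sec:notation}

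The players $1,\dots,M$, with $M\ge 2$, are the vertices of a connected
undirected graph without loops. We write $i\sim j$ when $i$ and $j$ are
neighbors. In each round every player cooperates ($C$) or defects ($D$). Given a
vector payoff function $U:\{C,D\}^M\to\RR^p$, put
\[
E=\mathsf{conv}\{U(s): s\in\{C,D\}^M\},\qquad v^*=U(C,\dots,C).
\]
The play is a sequence of random action profiles $s_n=(s_n^1,\dots,s_n^M)$,
$n\ge1$, adapted to a filtration $\{\cF_n\}$. The \emph{average payoff} is
\[
u_n=\frac1n\sum_{t=1}^n U(s_t)\in E,
\]
and $L$ denotes the set of limit points of $\{u_n\}$. As $E$ is compact, bounds
for a linear form on $L$ are bounds for its $\liminf$ and $\limsup$ along
$\{u_n\}$.

A \emph{payoff-based strategy} $Q^i$ assigns measurably to each $u\in E$ a
probability $Q^i_u$ on $\{C,D\}$. Player $i$ \emph{uses} it if
\[
\PP(s^i_{n+1}=D\mid\cF_n)=Q^i_{u_n}(D)\qquad(n\ge1).
\]
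The first round is arbitrary, as is the behavior of any player whose strategy
is not specified. All assertions about the play hold with probability one. In
particular, we discard the null event on which some player takes an action to
which her strategy gives probability zero.

\subsection*{Balances and Good Strategies}

We call linear forms $\mu^1,\dots,\mu^M$ on $\RR^p$ \emph{balances} if, for all
players $i$ and profiles $s$,
\begin{description}
\item[(B1)] $\mu^1+\dots+\mu^M=0$;
\item[(B2)] $\mu^i(U(s))\le0$ when $s^i=C$, with strict inequality if in
addition a neighbor of $i$ defects;
\item[(B3)] $\mu^i(U(s))\ge0$ when $s^i=D$.
\end{description}
Fix such forms and a number $\delta\ge0$. As in \cite{BBH}, a payoff-based
strategy $Q^i$ is \emph{$\delta$-good} if
\[
\mu^i(u)\ge0\ \Rightarrow\ Q^i_u(C)=1,
\qquad
\mu^i(u)<-\delta\ \Rightarrow\ Q^i_u(D)=1,
\]
and \emph{continuous} if it depends continuously on $u$. We follow two
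quantities for each player, her accumulated balance and her number of
defections:
\[
X^i_n=\sum_{t=1}^n\mu^i(U(s_t))=n\mu^i(u_n),
\qquad
d^i_n=\sum_{t=1}^n\Ind_{\{s^i_t=D\}}.
\]
Let $b=\max_{i,s}|\mu^i(U(s))|$, so that $X^i$ moves by at most $b$ per round.
The next lemma is the induction of \cite[Lemma 2.3]{Ak} and
\cite[Proposition 3.3]{APZ}, written for sums instead of averages.

\begin{lemma}\label{lem:bound}
If Player $i$ uses a $\delta$-good strategy, then
\[
-\delta n-b\le X^i_n\le b\qquad(n\ge1).
\]
Hence $-\delta\le\mu^i\le0$ on $L$.
\end{lemma}

\begin{proof}
The bounds hold for $n=1$. Assume them for $n$. If $X^i_n\ge0$, the player
cooperates and $X^i_{n+1}\le X^i_n\le b$; otherwise $X^i_{n+1}\le X^i_n+b<b$.
If $X^i_n<-\delta n$, she defects and $X^i_{n+1}\ge X^i_n\ge-\delta n-b$;
otherwise $X^i_{n+1}\ge X^i_n-b\ge-\delta n-b$.
\end{proof}

\subsection*{The Cooperation Theorem}

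\begin{theorem}\label{th:coop}
Suppose that every player uses a $\delta$-good strategy, and that the strategy
of some player $l$ is continuous. Then $d^i_n/n\to0$ for every $i$, and
therefore $u_n\to v^*$.
\end{theorem}

\begin{proof}
The $M$ numbers $X^i_n$ are at most $b$ and add up to zero, so
\begin{equation}\label{eq:bounded}
|X^i_n|\le Mb .
\end{equation}

\emph{Player $l$ rarely defects.} Set
\[
\eps_n=\max\{Q^l_u(D): u\in E,\ |\mu^l(u)|\le Mb/n\},
\qquad \sigma_n=\eps_1+\dots+\eps_n .
\]
The function $u\mapsto Q^l_u(D)$ is continuous on the compact set $E$ and
vanishes where $\mu^l=0$. Thus $\eps_n\to0$ and $\sigma_n=o(n)$. By
\eqref{eq:bounded},
\[
\EE\bigl(2^{d^l_{n+1}}\mid\cF_n\bigr)
=\bigl(1+Q^l_{u_n}(D)\bigr)2^{d^l_n}\le e^{\eps_n}2^{d^l_n},
\]
so $\EE\,2^{d^l_n}\le2e^{\sigma_n}$. The series
$\sum_n n^{-2}e^{-\sigma_n}2^{d^l_n}$ therefore has finite expectation, and
almost surely its terms are eventually at most $1$. That is, for large $n$,
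\begin{equation}\label{eq:seed}
d^l_n\log2\le\sigma_n+2\log n=o(n).
\end{equation}

\emph{If a player rarely defects, so do her neighbors.} Let $i\sim j$, and let
$c$ be the least value of $-\mu^i(U(s))$ over the profiles with $s^i=C$ and
$s^j=D$. By (B2), $0<c\le b$. Every profile $s$ satisfies
\[
c\,\Ind_{\{s^j=D\}}\le 2b\,\Ind_{\{s^i=D\}}-\mu^i(U(s)).
\]
Indeed, for $s^i=C$ this follows from (B2) and the choice of $c$, and for
$s^i=D$ the right side is at least $b$. Summing over the first $n$ rounds and
using \eqref{eq:bounded} gives
\begin{equation}\label{eq:spread}
c\,d^j_n\le 2b\,d^i_n+Mb .
\end{equation}

The graph is connected, so \eqref{eq:seed} and \eqref{eq:spread} give
$d^i_n=o(n)$ for all $i$. Thus $U(s_t)=v^*$ in all but $o(n)$ of the first $n$
rounds.
\end{proof}

\begin{remark}
The strict inequality in (B2) is also decisive in \cite{BBH}, where it is used
along solutions of the differential inclusion. Inequality \eqref{eq:spread}
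uses it along the play itself. It resembles Tardos's comparison of the numbers
of moves made at adjacent vertices in chip firing \cite{Ta}.
\end{remark}

\begin{remark}
The proof gives a rate. Suppose $Q^l_u(D)\le\lambda|\mu^l(u)|$ on $E$ for some
constant $\lambda$, as happens when $Q^l$ interpolates linearly between the
levels $\mu^l=0$ and $\mu^l=-\delta$. Then $\sigma_n=O(\log n)$, and
\eqref{eq:seed} and \eqref{eq:spread} yield $\|u_n-v^*\|=O((\log n)/n)$ almost
surely.
\end{remark}

\section{The $N$-Player Prisoner's Dilemma Game}\label{sec:NPD}

Here there are $M=N\ge2$ players, any two of whom are neighbors, and
$U=(U^1,\dots,U^N)$. Player $i$ receives $U^i(s)=v(s^i,r)$, where $r$ is the
number of her opponents who cooperate. The hypotheses are those of \cite{BBH}:
\begin{description}
\item[(N1)] Defection dominates: $v(C,r)<v(D,r)$ for $0\le r\le N-1$.
\item[(N2)] Defectors benefit from cooperators: $v(D,r)\le v(D,r+1)$ for
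$0\le r\le N-2$.
\item[(N3)] Mutual cooperation is optimal: $\sum_iU^i(s)\le Nv(C,N-1)$ for
all $s$.
\end{description}
One conclusion also needs:
\begin{description}
\item[(N4)] Mutual defection is inefficient: $\sum_iU^i(s)\ge Nv(D,0)$ for all
$s$. (For $s=(C,\dots,C)$ this already follows from (N3).)
\end{description}
For $u=(u^1,\dots,u^N)$ let $m(u)=\frac1N\sum_ju^j$. Good strategies are
defined with respect to the forms
\[
\mu^i(u)=u^i-\frac1{N-1}\sum_{j\ne i}u^j=\frac N{N-1}\bigl(u^i-m(u)\bigr).
\]
The first part of the following theorem describes the protection that a good
strategy offers against arbitrary opponents. The second describes the outcome
when everybody adopts one. We prove it after stating its consequence for
equilibria.

\begin{theorem}[{\cite[Theorem 3.1]{BBH}}]\label{th:NPD}
Let Players $1,\dots,k$ use $\delta$-good strategies, where $1\le k\le N$.
\begin{description}
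\item[(i)] For every $i\le k$,
\[
\limsup_{n\to\infty}u^i_n\le v(C,N-1),
\]
and under {\rm(N4)},
\[
\liminf_{n\to\infty}u^i_n\ge v(D,0)-\delta .
\]
If $k<N$, the average $u_n^{-k}=\frac1{N-k}\sum_{j>k}u^j_n$ satisfies
\[
0\le\liminf_{n\to\infty}(u_n^{-k}-u^i_n)
\le\limsup_{n\to\infty}(u_n^{-k}-u^i_n)\le\frac{N-1}{N-k}\,\delta .
\]
\item[(ii)] If $k=N$, then $L\subset\{u\in E:u^1=\dots=u^N\}$. If moreover one
of the strategies is continuous, then $u^i_n\to v(C,N-1)$ for every $i$.
\end{description}
\end{theorem}

A strategy profile is an \emph{$\eps$-Nash equilibrium} if, whenever a single
player $i$ replaces her strategy by an arbitrary one, almost surely
\[
\limsup_{n\to\infty}\tilde u^i_n\le\liminf_{n\to\infty}u^i_n+\eps .
\]
Here $\tilde u^i_n$ and $u^i_n$ are her average payoffs with and without the
change.

\begin{corollary}
Let $\delta>0$. Any profile of continuous $\delta$-good strategies is an
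$(N-1)\delta$-Nash equilibrium.
\end{corollary}

\begin{proof}
Label the deviating player $N$. Without the deviation her average payoff tends
to $v(C,N-1)$, by (ii). With it, the upper limit is at most
$v(C,N-1)+(N-1)\delta$, by (i) with $k=N-1$.
\end{proof}

\subsection*{Proof of Theorem \ref{th:NPD}}

\begin{proposition}\label{prop:NPD}
The forms $\mu^i$ are balances.
\end{proposition}

\begin{proof}
Their sum is zero, and they vanish at $U(s)$ when all players act alike. If
there are $r$ cooperators, $0<r<N$, each of them receives $v(C,r-1)$ and each
defector receives $v(D,r)\ge v(D,r-1)>v(C,r-1)$. So cooperators lie strictly
below the mean and defectors strictly above it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:NPD}]
Let $u\in L$ and $a_j=m(u)-u^j$. Then $\sum_ja_j=0$, and Lemma~\ref{lem:bound}
gives
\[
0\le a_i\le\tfrac{N-1}{N}\,\delta\qquad(i\le k).
\]
We have $m\le v(C,N-1)$ on $E$ by (N3), and $m\ge v(D,0)$ on $E$ under (N4).
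The first two bounds of (i) follow. For $i\le k<N$,
\[
u^{-k}-u^i=a_i+\frac{a_1+\dots+a_k}{N-k},
\]
which lies between $0$ and
$\bigl(1+\frac k{N-k}\bigr)\frac{N-1}N\delta=\frac{N-1}{N-k}\delta$.
For $k=N$ the $a_i$ are nonnegative with sum zero, so they all vanish. The last
assertion is Theorem~\ref{th:coop}.
\end{proof}

\section{Network Prisoner's Dilemma Games}\label{sec:Net}

\subsection*{The Network Game}

We return to an arbitrary connected graph with $M$ vertices. Let $K$ be a
Markov matrix with $K_{ij}>0$ exactly when $i\sim j$. It is irreducible, so its
invariant probability $\pi$ is positive. The weights $\omega_{ij}=\pi_iK_{ij}$
satisfy
\begin{equation}\label{eq:weights}
\sum_{j\sim i}\omega_{ij}=\sum_{j\sim i}\omega_{ji}=\pi_i .
\end{equation}
Each player uses one action against all her neighbors. The payoff $U^{ij}(s)$
to $i$ against a neighbor $j$ is one of four numbers $CC,CD,DC,DD$, whose
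letters record $s^i$ and $s^j$ in that order. The vector $U(s)$ lists these
payoffs over all ordered pairs of neighbors. As in \cite{BBH}, assume
\begin{equation}\label{eq:PD}
CD<DD<CC<DC
\end{equation}
and, whenever $i\sim j$,
\begin{equation}\label{eq:Pareto}
(\omega_{ij}+\omega_{ji})DD<\omega_{ij}CD+\omega_{ji}DC
<(\omega_{ij}+\omega_{ji})CC .
\end{equation}
For $u=(u^{ij})$, the \emph{mean payoff} of Player $i$ and the form defining
her good strategies are
\[
\bar u^i=\sum_{j\sim i}K_{ij}u^{ij},
\qquad
\mu^i(u)=\sum_{j\sim i}\bigl(\omega_{ij}u^{ij}-\omega_{ji}u^{ji}\bigr).
\]

The next theorem contains \cite[Theorem 4.1]{BBH}, in whose statement the
number of players is written $N$. Assertions (i)--(iii) are unchanged.
Assertion (iv) is stated there only for the edges at a player whose strategy is
continuous.

\begin{theorem}\label{th:Net}
Let Players $1,\dots,k$ use $\delta$-good strategies, where $1\le k\le M$.
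\begin{description}
\item[(i)] For all $u\in L$ and $i\le k$, $\ -\delta\le\mu^i(u)\le0$.
\item[(ii)] For all $i\le k$,
\[
DD-\frac{\delta}{2\pi_i}\le\liminf_{n\to\infty}\bar u^i_n
\le\limsup_{n\to\infty}\bar u^i_n\le CC .
\]
\item[(iii)] The remaining players satisfy
\[
DD\sum_{j>k}\pi_j\le\liminf_{n\to\infty}\sum_{j>k}\pi_j\bar u^j_n
\le\limsup_{n\to\infty}\sum_{j>k}\pi_j\bar u^j_n
\le CC\sum_{j>k}\pi_j+\frac{k\delta}2 .
\]
\item[(iv)] If $k=M$ and one of the strategies is continuous, then
$u^{ij}_n\to CC$ for all $i\sim j$.
\end{description}
\end{theorem}

Each player now has a vector of payoffs, so the notion of equilibrium requires
a choice of scalar payoff. The constant in \cite[Corollary 4.2]{BBH}
corresponds to the weighted payoff $\pi_i\bar u^i$. For the mean payoff
$\bar u^i$, divide it by $\pi_i$.

\begin{corollary}
Let $\delta>0$. Any profile of continuous $\delta$-good strategies is an
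$\frac{(M-1)\delta}2$-Nash equilibrium for the payoffs $\pi_i\bar u^i$.
\end{corollary}

\begin{proof}
Label the deviating player $M$, and compare (iv) with (iii) for $k=M-1$.
\end{proof}

\subsection*{Proof of Theorem \ref{th:Net}}

The linear facts in the next proposition appear in the proofs of
\cite[Propositions 4.3 and 4.4]{BBH}. We verify them directly.

\begin{proposition}\label{prop:Net}
The forms $\mu^i$ are balances, and for all $u\in E$ and all $i$,
\begin{equation}\label{eq:sandwich}
\pi_iDD+\tfrac12\mu^i(u)\le\pi_i\bar u^i\le\pi_iCC+\tfrac12\mu^i(u).
\end{equation}
\end{proposition}

\begin{proof}
In $\sum_i\mu^i(u)$ each term $\omega_{ij}u^{ij}$ occurs once with each sign,
which gives (B1). By \eqref{eq:weights}, for any real $a$,
\[
\mu^i(U(s))=\sum_{j\sim i}\omega_{ij}\bigl(U^{ij}(s)-a\bigr)
+\sum_{j\sim i}\omega_{ji}\bigl(a-U^{ji}(s)\bigr).
\]
If $s^i=C$, take $a=CC$. By \eqref{eq:PD}, cooperating neighbors contribute
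zero and defecting neighbors contribute negative terms, which is (B2). If
$s^i=D$, take $a=DD$. Every term is then nonnegative, which is (B3).

Next, \eqref{eq:Pareto} for $(i,j)$ and for $(j,i)$ shows that
\[
(\omega_{ij}+\omega_{ji})DD\le\omega_{ij}u^{ij}+\omega_{ji}u^{ji}
\le(\omega_{ij}+\omega_{ji})CC
\]
for each $u=U(s)$, and hence on $E$. Summed over $j\sim i$, this reads
$2\pi_iDD\le2\pi_i\bar u^i-\mu^i(u)\le2\pi_iCC$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:Net}]
Assertion (i) is Lemma~\ref{lem:bound}, and (ii) follows by inserting it in
\eqref{eq:sandwich}. For (iii), sum \eqref{eq:sandwich} over the players $j>k$
and note that, on $L$,
\[
\sum_{j>k}\mu^j=-\sum_{i\le k}\mu^i\in[0,k\delta].
\]
Assertion (iv) is Theorem~\ref{th:coop}.
\end{proof}

\begin{remark}
Suppose $K$ is reversible, that is $\omega_{ij}=\omega_{ji}$, as when every
player weights her neighbors equally. Then (iv) holds without continuity, by an
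even shorter count. In this case
\[
X^i_n=(DC-CD)\sum_{j\sim i}\omega_{ij}\,(d^i_n-d^j_n),
\]
so a player with the largest number of defections has $X^i_n\ge0$. If all
strategies are $\delta$-good, every such player cooperates in the next round,
and the integer $\max_id^i_n$ never increases for $n\ge1$. Hence nobody defects
more than once.
\end{remark}

\end{document}
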